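# Mimicking Coordinated k-mins Sketches with Bottom-k Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen and Kaplan showed that, with exponential ranks, the bottom-k sketch of one weighted set can be turned into a correctly distributed k-mins sketch. Their procedure does not preserve coordination between sets. We study how large bottom-m sketches must be to reproduce the *joint* distribution of the k-mins sketches of many sets. Ranks are exponential, and item identifiers can only be compared and copied.

For a laminar family with known nesting, $m=k$ suffices and the conversion is exact. In particular, an all-distances bottom-k sketch can be converted exactly, in near-linear time, into an all-distances k-mins sketch. The known coordinated method needs $m$ of order $k\log k$ and has a positive failure probability.

For two arbitrary sets with unknown total weights and $k\ge2$, no finite $m$ permits exact conversion of the sketches with their rank values. If a fixed total variation error is allowed, the optimal size for $d$ arbitrary sets is $(1\pm O(k^{-1/3}))\,kH_d$, where $H_d$ is the $d$th harmonic number. The same leading term suffices for every family with at most $d$ pairwise incomparable members, up to an additive term logarithmic in the number of sets.

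**Keywords:** bottom-k sketches, k-mins sketches, all-distances sketches, coordinated sampling

## 1. INTRODUCTION

There are two standard ways to sketch a weighted set using random ranks. A *k-mins* sketch [2] records the minimum-rank item under each of $k$ independent rank assignments. A *bottom-k* sketch records the first $k$ items under one assignment. Independence makes the former easy to analyze, while the latter is cheaper to build from explicitly listed data.

Most applications sketch many subsets with the same ranks. Such *coordinated* sketches reveal how the subsets relate to each other. An important case is the *all-distances sketch* [2, 3, 4], which stores the sketches of all neighborhoods of a location, or of all time windows ending at the present.

Cohen and Kaplan [4, Lemma 6.4] connected the two formats by a *mimicking process*. From the bottom-k sketch of a set, without knowing its total weight, the process generates a k-mins sketch with exactly the right distribution. Every k-mins estimator for that set thus becomes a bottom-k estimator. As they point out [4, Section 6.2], the generated sketches cannot be used for relations between subsets. The process therefore does not cover queries that combine several distances in the all-distances sketches of the same paper. Later work compared the formats on such problems for particular estimators [3, 5].

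The best coordinated conversion we know of comes from fast algorithms for computing k-mins sketches [1, 7, 8, 12]; see also [6]. Each item generates a Poisson stream of points, and a shared hash function sends each point to one of the $k$ coordinates. Christiani [1, Theorem 3] obtains a k-mins sketch in this way from the first $O(k\log k)$ points of a set, in expectation. Applied to a bottom-m sketch, the method fails when some coordinate receives no point, which has probability at most $ke^{-m/k}$. Size $m=\lceil k\ln(kN/\delta)\rceil$ thus suffices for $N$ subsets and error $\delta$. By the coupon collector bound, this method needs about $k\ln k$ items even for one large set of equal weights.

### Our contributions

We show that the factor $\ln k$ is unnecessary when the sketches are converted together, and we determine what replaces it. Error means total variation distance between the joint distributions of all the sketches. Let $H_d=\sum_{j=1}^d1/j$.

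1. **Laminar families** (Theorems 4.1 and 4.2). Suppose every two subsets are nested or disjoint, and the nesting is known. Then bottom-k sketches mimic coordinated k-mins sketches with no error. The size is the same as for the single set of [4], and it is optimal. This includes all-distances sketches.

2. **Crossing subsets** (Theorem 4.3). For $k\ge2$ and any $m$, no procedure that sees only the bottom-m sketches is exact on all pairs of subsets.

3. **Arbitrary families** (Theorems 5.2 and 5.3). For $N$ subsets, at most $d$ of them pairwise incomparable, error $\delta$ is achieved with
$$m=(1+\epsilon)kH_d+O(\epsilon^{-2}\log(2N/\delta))\qquad(0<\epsilon\le1).$$
The constant $H_d$ is optimal, already for $N=d$. For example, at fixed error two sets require $(3/2+o(1))k$ items each.

Our procedures use the sketches of other subsets when converting a given one. The hashing method does not, so it remains useful when sketches must be converted in isolation.

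Two further ideas are related to ours. The rule that a subset inherits the winner of a superset whenever it contains that winner is the top-down construction of Maddison, Tarlow and Minka [11]. That construction generates one rank assignment from known subset weights. We feed $k$ such constructions from one given assignment, without knowing those weights. Also, for nested sets, Ignatov's theorem on records (see Gnedin [9]) splits the positions of the bottom-k entries, and separately their values, into $k$ independent processes. It does not split the pairs. We obtain a joint statement by changing the rank values.

## 2. PRELIMINARIES

The ground set $I$ is finite, and item $i$ has weight $w(i)>0$. Subsets are nonempty, and $w(J)=\sum_{i\in J}w(i)$. A rank assignment draws independent ranks $r(i)$, exponential with parameter $w(i)$.

The bottom-m sketch $b_m(J)$ lists the $\min\{m,|J|\}$ items of $J$ with the smallest ranks, with their identifiers, weights and ranks. We write $r_m(J)$ for the $m$th smallest rank in $J$, or $\infty$ if $|J|<m$.

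A k-mins sketch uses independent assignments $r^{(1)},\dots,r^{(k)}$. Its $c$th *coordinate* holds the value $X_c(J)=\min_{i\in J}r^{(c)}(i)$ and the item attaining it, called the *winner*. Sketches of different subsets always share their rank assignments.

**Definition 2.1.** *A mimicking procedure is a randomized map from $b_m(J_1),\dots,b_m(J_N)$ to $k$ (item, value) pairs for each subset. It may only copy identifiers and test them for equality. Its error on a weighted family is the total variation distance between its output and the coordinated k-mins sketches of the family. It is exact if the error is zero.*

In particular, a procedure outputs only items that occur in its input. It is not given the total weights $w(J_v)$. Any other side information is stated explicitly. Running times count arithmetic operations and random draws at unit cost.

**Tapes.** A *tape* of item $i$ is a Poisson process of rate $w(i)$ on $(0,\infty)$. We regard $r(i)$ as the first point of a tape $\Pi_i$, with different tapes independent. A procedure that sees $r(i)$ and $w(i)$ can generate the rest of $\Pi_i$ by drawing exponential gaps.

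Let $\Pi_J$ be the union of the tapes of $J$, each point labeled by its owner. Let $\theta_m(J)$ be its $m$th point. Then
$$\theta_m(J)\le r_m(J),\tag{1}$$
and every point of $\Pi_J$ up to $r_m(J)$ is owned by an item of $b_m(J)$.

**Tail bounds.** Let $\Gamma_h$ be a sum of $h$ independent unit exponentials, and let $0<\eta\le1/2$. We use the standard Chernoff bounds
$$\Pr[\Gamma_h\le(1-\eta)h]\le e^{-\eta^2h/2},\qquad \Pr[\Gamma_h\ge(1+\eta)h]\le e^{-\eta^2h/3}.\tag{2}$$
A Poisson variable of mean $t$ is at most $t-x$, for $x\ge0$, with probability at most $e^{-x^2/(2t)}$.

The maximum of $d$ independent unit exponentials is distributed as $\sum_{j=1}^dE_j/j$, where the $E_j$ are independent unit exponentials.

## 3. SPLICING TAPES

All our constructions cut the single tape of each item into pieces and distribute the pieces among $k$ coordinates. A coordinate receives a piece only when a subset calls for it. We call this process *splicing*.

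The input consists of independent tapes $Q_i$, subsets $J_1,\dots,J_N$ in a fixed order, and a fixed *tag* for each item,
$$T(i)\supseteq\{v: i\in J_v\}.$$
The tag lists the subsets whose processing may advance the tape of $i$. The *trivial* tag $\{1,\dots,N\}$ is always allowed.

For each item $i$ and coordinate $c$, we keep a depth $D_c(i)$ and a set of stored points $S_c(i)\subset(0,D_c(i)]$. Initially the depths are zero and the sets are empty. The tape $Q_i$ has been read up to
$$\mathrm{head}(i)=\sum_{c=1}^kD_c(i).$$
For $v=1,\dots,N$, and within each $v$ for $c=1,\dots,k$, we perform the following *step* $(v,c)$.

- The *tentative tape* of $i$ is
$$S_c(i)\ \cup\ \{D_c(i)+t-\mathrm{head}(i):\ t\in Q_i,\ t>\mathrm{head}(i)\}.$$
- Let $X$ be the smallest point on the tentative tapes of the items of $J_v$. Output $X$ and its owner as coordinate $c$ of $J_v$.
- For each $i$ with $v\in T(i)$ and $D_c(i)<X$, set $S_c(i)$ to the part of its tentative tape in $(0,X]$, and set $D_c(i)=X$.

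**Lemma 3.1.** *The output of splicing is distributed as the coordinated k-mins sketches of $J_1,\dots,J_N$.*

PROOF. Consider a reference process in which item $i$ has $k$ independent tapes $Q_i^1,\dots,Q_i^k$. It performs the same steps, except that the tentative tape of $i$ in step $(v,c)$ is $Q_i^c$. Its output is the family of k-mins sketches for the ranks $r^{(c)}(i)=\min Q_i^c$.

The *history* of either process is the record of its states and outputs so far. The *unread parts* are the portions of $Q_i$ beyond $\mathrm{head}(i)$ in splicing, and of $Q_i^c$ beyond $D_c(i)$ in the reference process, shifted to start at zero. We prove two statements by induction on the steps:

- The histories of the two processes have the same distribution.
- In each process, conditioned on the history, the unread parts are independent Poisson processes with rates $w(i)$.

Both hold initially. Fix a history before step $(v,c)$. In both processes, the tentative tape of $i$ consists of the known set $S_c(i)$, followed from $D_c(i)$ onward by an independent Poisson process. The step is the same function of these tapes, which gives the first statement.

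For the second, reveal the tentative tapes simultaneously in order of increasing position. The value $X$ is a stopping time, and the new history is determined by the old history and the points revealed up to $X$. By the strong Markov property, the portions beyond $\max\{D_c(i),X\}$ are independent Poisson processes, independent of the new history. For items with $v\in T(i)$, these are the new unread parts. The other items lie outside $J_v$, so the step does not depend on their tapes. In the reference process it does not depend on the tapes of other coordinates either. □

The next lemma lets us run splicing on sketches in place of the full subsets.

**Lemma 3.2.** *Let $J'_v\subseteq J_v$. Suppose that, in a run on $J_1,\dots,J_N$, all winners of $J_v$ lie in $J'_v$ for every $v$. Then the run on $J'_1,\dots,J'_N$ with the same tapes and tags has the same output. It needs only the tapes of items in $\bigcup_vJ'_v$.*

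PROOF. Suppose the states of the items in $\bigcup_vJ'_v$ agree before step $(v,c)$. The minimum over $J_v$ is attained in $J'_v$, so the outputs agree. The update of an item depends only on that output and on its own state, tag and tape. Hence the states agree after the step. □

## 4. EXACT MIMICKING

### 4.1 Laminar families

A family of distinct subsets is *laminar* if every two members are nested or disjoint. Such a family forms a forest, in which the parent of $J$ is the smallest member strictly containing $J$. We process parents before their children. A root is treated as having a parent with no winners and with all values zero.

To process $J$ with parent $P$, set $t=\sum_cX_c(P)$. Then do the following for $c=1,\dots,k$.

- If the winner of $P$ in coordinate $c$ occurs in $b_k(J)$, copy that winner and its value to $J$.
- Otherwise, *replace* the coordinate. Let $t'$ be the first point after $t$ on the tapes of the items of $b_k(J)$. Make its owner the winner, set $X_c(J)=X_c(P)+t'-t$, and set $t=t'$.

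For one set, this is the mimicking of [4] expressed with Poisson processes.

**Theorem 4.1.** *For every laminar family, all positive weights and every $k$, this procedure exactly mimics the coordinated k-mins sketches, given the bottom-k sketches and the forest.*

PROOF. First consider the procedure with $J$ in place of $b_k(J)$ in both rules. We show that it coincides with splicing on the tapes $\Pi_i$ with tags $T(i)=\{v:i\in J_v\}$. We prove at the same time that, immediately after $J$ is processed:

(a) Every $i\in J$ has $D_c(i)=X_c(J)$ for all $c$.

(b) $\sum_cX_c(J)=\theta_k(J)$. The first $k$ points of $\Pi_J$ are stored one per coordinate, and they are the winning points of $J$.

Let $P$ be the parent of $J$. Every subset processed between $P$ and $J$ is disjoint from $J$. So when we reach $J$, its items have depths $X_c(P)$ and a common head $\theta_k(P)$. For a root, no earlier subset meets $J$, and these quantities are zero.

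Consider coordinate $c$, and let $t$ be the current common head. If the winner of $P$ lies in $J$, its stored point $X_c(P)$ is the smallest tentative point, and no state changes. Otherwise, by (b) for $P$, no item of $J$ has a stored point in coordinate $c$. The smallest tentative point is then $X_c(P)+t'-t$, where $t'$ is the next point of $\Pi_J$. All heads in $J$ move to $t'$. These are exactly our two rules, and (a) follows.

Suppose $\ell$ coordinates are replaced. By (b) for $P$, the process $\Pi_J$ has exactly $k-\ell$ points up to $\theta_k(P)$. The replacements read its next $\ell$ points. The final head is therefore $\theta_k(J)$. This holds also when $\ell=0$, because then $\theta_k(J)=\theta_k(P)$. This proves (b).

By (b) and (1), every winner of $J$, inherited or new, occurs in $b_k(J)$. Restricting the two rules to $b_k(J)$ therefore changes nothing. Lemma 3.1 completes the proof. □

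The size cannot be reduced. For $n$ items of equal weight, the $k$ winners are distinct with probability at least $1-k^2/n$, and a smaller sketch cannot supply them.

The construction is also invertible. Comparing the outputs of $P$ and $J$ identifies the inherited coordinates. The differences $X_c(J)-X_c(P)$ in the other coordinates are the successive gaps read from $\Pi_J$. Thus the k-mins sketches of a laminar family carry exactly the information in the first $k$ labeled points of each $\Pi_J$.

### 4.2 All-distances sketches

Suppose each item has a distance from a fixed location, with ties allowed. The neighborhoods of the location form a chain. The all-distances bottom-k sketch stores, with its distance, every item that occurs in the bottom-k sketch of some neighborhood.

The all-distances k-mins sketch consists of $k$ lists, called MV/D lists in [4]. List $c$ holds the distinct winners of coordinate $c$ along the chain, with their ranks and distances.

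**Theorem 4.2.** *An all-distances bottom-k sketch can be converted into an exactly distributed all-distances k-mins sketch. If the input has $M$ entries sorted by rank and the output has $L$ entries, the conversion takes $O(M+L\log(2k))$ time.*

PROOF. Apply Theorem 4.1 from the largest neighborhood to the smallest. Nothing changes until a winner leaves the neighborhood. We may therefore jump directly to the neighborhood of items strictly closer than the farthest current winner. Each replacement, including the first $k$, creates one output entry.

Keep the distinct current winners in a balanced search tree ordered by distance. Store weight sums for the subtrees and, with each item, the coordinates it wins. By (b), the tree holds exactly the items of the current neighborhood with rank at most $t$, and there are at most $k$ of them. At a jump, delete the departing items and sort their coordinates. The cost is $O(\log(2k))$ per coordinate.

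A replacement needs the next point after $t$. There are two candidates.

- The next repeated point comes after an exponential delay whose parameter is the total weight in the tree. Its owner is drawn from the tree in proportion to weight.
- The next new item is the next input entry in rank order that lies in the current neighborhood. Fewer than $k$ points of this neighborhood have been read, so its next item in rank order, if there is one, is present in the input.

We take the earlier candidate and update the tree in $O(\log(2k))$ time. If neither candidate exists, the neighborhood is empty and we stop. Since $t$ increases and the neighborhoods shrink, a single scan of the input finds all new items. □

### 4.3 Crossing subsets

Once subsets may cross, exactness is lost at every sketch size.

**Theorem 4.3.** *Let $k\ge2$ and $m\ge1$. No mimicking procedure on bottom-m sketches is exact for all pairs of subsets $A,B$, even with unit weights.*

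PROOF. Suppose there is such a procedure. Let $\mathcal E$ be the event that its output satisfies $X_1(A)>1$ and $X_2(B)>1$. Different coordinates are independent, so for every pair
$$\Pr[\mathcal E]=e^{-|A|-|B|}.\tag{3}$$

First take disjoint sets of sizes $a,b\ge m$. Up to renaming, the input consists of two independent increasing sequences of ranks. Let $s=r_m(A)$ and $t=r_m(B)$. Given $s$ and $t$, the distribution of the smaller ranks does not depend on $a$ or $b$. Hence neither does $g(s,t)=\Pr[\mathcal E\mid s,t]$.

The density of $s$ is $c_af(s)e^{-as}$, where $c_a=m\binom am$ and $f(s)=(e^s-1)^{m-1}$ for $s>0$. Put $f(s)=0$ for $s\le0$. By (3), for all integers $a,b\ge m$,
$$\iint g(s,t)f(s)f(t)e^{-as-bt}\,ds\,dt=\frac{e^{-a-b}}{c_ac_b}=\iint f(s-1)f(t-1)e^{-as-bt}\,ds\,dt .$$
The two integrands for $a=b=m$ thus define finite measures with the same mixed moments of $(e^{-s},e^{-t})\in[0,1]^2$. Such moments determine a measure. It follows that
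$$g(s,t)f(s)f(t)=f(s-1)f(t-1)$$
almost everywhere. In particular, $g>0$ almost everywhere on $(1,3/2)^2$. So for disjoint sets of size $m$, the event $\mathcal E\cap\{s,t<3/2\}$ has some probability $\pi>0$.

Now add the same $n$ new items to both of these sets. With probability $e^{-3n/2}$, independently of the old ranks, all new ranks exceed $3/2$. If in addition $s,t<3/2$, the input is unchanged. For the enlarged sets, therefore,
$$\Pr[\mathcal E]\ge\pi e^{-3n/2}.$$
But (3) requires $\Pr[\mathcal E]=e^{-2m-2n}$. This is a contradiction for large $n$. □

## 5. MIMICKING ARBITRARY FAMILIES

The *width* of a family is the largest number of members none of which contains another. A family of $d$ sets has width at most $d$, and so does a union of $d$ chains.

### 5.1 Upper bound

In splicing, a depth is a maximum of minimum ranks. We first bound the sum of such maxima over the coordinates.

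**Lemma 5.1.** *Let $\mathcal G$ have width at most $d$, and suppose all its members have weight at least $W$. In coordinated k-mins sketches, let $Y_c=\max_{J\in\mathcal G}X_c(J)$. For $0<\eta<1$ and $\Lambda>0$,*
$$\Pr\Big[W\sum_{c=1}^kY_c\ge\frac{kH_d}{1-\eta}+\frac\Lambda\eta\Big]\le e^{-\Lambda}.$$

PROOF. The maximum is attained at an inclusion-minimal member of $\mathcal G$, and there are at most $d$ of these. The events $X_c(J)\le x$ are decreasing in the independent ranks. Harris's inequality [10] says that the probability of an intersection of such events is at least the product of their probabilities. Hence
$$\Pr[WY_c\le x]\ge(1-e^{-x})^d.$$
So $WY_c$ is stochastically dominated by $\sum_{j\le d}E_j/j$. Using $(1-\eta)^{1/j}\le1-\eta/j$, we get
$$\mathrm E\,e^{\eta WY_c}\le\prod_{j=1}^d(1-\eta/j)^{-1}\le(1-\eta)^{-H_d}\le e^{\eta H_d/(1-\eta)}.$$
The $Y_c$ are independent, and Markov's inequality gives the claim. □

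A heavy subset has small ranks, so its sketch exposes only a short part of the tapes. We therefore want to process heavy subsets first. Their weights are unknown, and Lemma 3.1 requires an order independent of the tapes being spliced. We set aside a small random fraction of the points to choose the order.

We state the result for general tags, which are stored with the items in the sketches. Trivial tags need no storage and give $K=1$ below.

**Theorem 5.2.** *Suppose the items carry at most $K$ distinct tags, and for each tag $T$ the family $\{J_v:v\in T\}$ has width at most $d$. Let $0<\epsilon\le1$ and $0<\delta<1$, and put*
$$\Lambda=\ln(4NK/\delta),\qquad h=\lceil192\Lambda/\epsilon^2\rceil .$$
*If $m\ge(1+\epsilon)kH_d+3h$, there is a mimicking procedure with error at most $\delta$.*

PROOF. Put $p=2h/m$. The procedure is as follows.

- Generate $\Pi_i$ for the items in the sketches. Mark each point as a *pilot* independently with probability $p$.
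- Order the subsets by the $h$th pilot among the items of their sketches, breaking ties by index.
- Let $Q_i$ consist of the other points of $\Pi_i$, with positions multiplied by $1-p$. Splice these tapes in the chosen order, with each $J_v$ replaced by the items of $b_m(J_v)$.

We compare this with the *ideal run*, which uses the same randomness but the full sets $J_v$ throughout. The $Q_i$ are independent tapes of rates $w(i)$, and they are independent of the pilots. Conditioning on the pilots and applying Lemma 3.1 shows that the ideal run is exact. It suffices to show that the two runs agree with probability at least $1-\delta$.

Write $W_v=w(J_v)$, $\eta=\epsilon/8$ and $\lambda=(1-\eta)/(1+\eta)$. Let $\sigma_v$ be the $h$th pilot of $J_v$, and let $X_c$ denote the values in the ideal run. Consider three events.

(E1) For all $v$, $(1-\eta)h\le pW_v\sigma_v\le(1+\eta)h$.

(E2) For all $v$, $W_v\theta_m(J_v)>(1-\eta)m$.

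(E3) For every tag $T$ and every $v\in T$,
$$\lambda W_v\sum_{c=1}^k\max\{X_c(J_u):u\in T,\ W_u\ge\lambda W_v\}<\frac{kH_d}{1-\eta}+\frac\Lambda\eta .$$

The variables in (E1) and (E2) are distributed as $\Gamma_h$ and $\Gamma_m$. Since $m\ge h\ge3\Lambda/\eta^2$, the bounds (2) show that these events fail with probability at most $2Ne^{-\Lambda}$ and $Ne^{-\Lambda}$, respectively. The families in (E3) are deterministic. By Lemma 5.1, (E3) fails with probability at most $NKe^{-\Lambda}$. The total is at most $\delta$. Assume that all three events hold.

By (E1), (E2) and (1),
$$\sigma_v\le\frac{(1+\eta)m}{2W_v}\le\frac{(1-\eta)m}{W_v}<r_m(J_v).\tag{4}$$
Thus the first $h$ pilots of $J_v$ belong to items of its sketch, and the two runs use the same order. Also, if $u$ is processed no later than $v$, then $\sigma_u\le\sigma_v$, and (E1) gives $W_u\ge\lambda W_v$.

Let $i$ be a winner of $J_v$ in the ideal run. After $J_v$ is processed, $D_c(i)$ is the maximum of $X_c(J_u)$ over the processed $u\in T(i)$. So $\mathrm{head}(i)$ is at most the sum in (E3) for $T=T(i)$. For $\eta\le1/8$ we have $(1+\eta)/(1-\eta)^3\le1+8\eta$. Therefore
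$$\frac{W_v\,\mathrm{head}(i)}{1-\eta}<\frac{1+\eta}{(1-\eta)^3}\Big(kH_d+\frac\Lambda\eta\Big)\le(1+\epsilon)kH_d+h\le(1-p)m .$$

Since $i$ is a winner, at least one point of $Q_i$ has been read. Hence $(1-p)r(i)\le\mathrm{head}(i)$, which gives $r(i)<(1-\eta)m/W_v$. By (4), $i$ occurs in $b_m(J_v)$. Lemma 3.2 now shows that the two outputs agree. □

**All-distances sketches of several locations.** With at most $n$ items, the neighborhoods of $d$ locations form a family of width at most $d$ with $N\le dn$ members. Trivial tags give a joint conversion of all $d$ sketches with
$$m=(1+\epsilon)kH_d+O(\epsilon^{-2}\log(2dn/\delta)).$$
Index the neighborhoods by location and then by distance. Consecutive neighborhoods with identical sketches are then processed consecutively, and the repetitions change no state. So only the distances recorded in the input are needed.

**Using membership information.** Suppose each sampled item comes with the list of subsets that contain it. We can use this list as its tag, so $K\le n$. Then $d$ need only bound the number of pairwise incomparable subsets that share an item. For example, $d=2$ for the union of two laminar families, however large their widths are.

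### 5.2 Lower bound

The harmonic number is forced by subsets that share a light core. Each subset gives the core another chance to win a coordinate, while the bottom-m sketches all expose nearly the same core items.

**Theorem 5.3.** *Let $d,k\ge1$, $0<\epsilon<1/3$ and $m\le(1-3\epsilon)kH_d$. There is a weighted family of $d$ subsets on which every mimicking procedure has error at least $1-10/(\epsilon^3k)$. This holds even if the procedure is given all total weights and the memberships of all sampled items.*

PROOF. We may assume $\epsilon^3k>10$. Let $\gamma=\epsilon/H_d$. Take disjoint sets $G,A_1,\dots,A_d$ of $n$ items each. Items of $G$ have weight $\gamma/n$, and the others have weight $1/n$. Put $J_v=G\cup A_v$. We will take $n$ large. We compare the number of distinct items of $G$ in the two kinds of sketches with the threshold
$$z=(1-3\epsilon/2)\epsilon k.$$

*The k-mins sketches.* Coordinate $c$ has a winner from $G$ exactly when $X_c(G)<\max_vX_c(A_v)$. The probability of this is
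$$q=1-\prod_{j=1}^d(1+\gamma/j)^{-1},\qquad\text{so}\qquad\frac\epsilon{1+\epsilon}\le q\le\epsilon .$$
The number of such coordinates is binomial, with mean at least $z+\epsilon^2k/2$ and variance at most $\epsilon k$. By Chebyshev's inequality, it exceeds $z$ except with probability $4/(\epsilon^3k)$. The minimum-rank items of $G$ in the $k$ coordinates are distinct except with probability $k^2/n$. So the sketches contain more than $z$ distinct items of $G$ with probability at least $1-4/(\epsilon^3k)-k^2/n$.

*The bottom-m sketches.* Let $t=(1-2\epsilon)kH_d$. As $n\to\infty$, the number of ranks at most $t$ in $A_v$ converges in distribution to a Poisson variable of mean $t$. We have $t-m\ge\epsilon kH_d$ and $d\le e^{H_d}$. So the probability that some $A_v$ has fewer than $m$ such ranks is, up to $o(1)$, at most
$$de^{-\epsilon^2kH_d/2}\le e^{1-\epsilon^2k/2}\le\frac2{\epsilon^2k}\le\frac1{\epsilon^3k}.$$
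Outside this event, every item in the input has rank at most $t$.

The number of items of $G$ with rank at most $t$ is binomial. Its mean is at most $\gamma t=z-\epsilon^2k/2$, and its variance is at most $\epsilon k$. It exceeds $z$ with probability at most $4/(\epsilon^3k)$. Hence the input, and with it the output, contains more than $z$ distinct items of $G$ with probability at most $5/(\epsilon^3k)+o(1)$.

The two probabilities differ by at least $1-9/(\epsilon^3k)-o(1)$. A sufficiently large $n$ proves the claim. □

**Corollary 5.4.** *Fix $0<\delta<1$. The least $m$ for which some procedure mimics every weighted family of $d$ subsets with error at most $\delta$ is*
$$(1\pm O(k^{-1/3}))\,kH_d .$$
*The implied constant depends only on $\delta$.*

PROOF. For the upper bound, apply Theorem 5.2 with trivial tags, $N=d$ and $\epsilon=k^{-1/3}$. Here $\Lambda=O(H_d)$. For the lower bound, apply Theorem 5.3 with $\epsilon=(20/((1-\delta)k))^{1/3}$. If this $\epsilon$ is at least $1/3$, the lower bound is vacuous. □

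## 6. ESTIMATION

The variance reduction that [4] obtains for one set now extends to queries that involve a whole laminar family.

**Corollary 6.1.** *Let $\nu$ be an integrable real-valued estimator on the coordinated k-mins sketches of a laminar family with a known forest. There is an estimator on the bottom-k sketches with the same expectation and with no larger expected loss, for every convex loss and all weights.*

PROOF. Let $\nu'$ be the conditional expectation of $\nu$ on the output of Theorem 4.1, given the input. It is a function of the input alone. The output has the correct distribution, so $\nu'$ and $\nu$ have the same expectation. Jensen's inequality compares their losses. □

In particular, every such estimator on all-distances k-mins sketches is matched or improved by one on all-distances bottom-k sketches with the same $k$. This includes decayed aggregates and nonlinear statistics of many distances. Confidence statements that hold simultaneously over distances transfer with unchanged coverage. For general families, Theorem 5.2 transfers any confidence statement with a loss of at most $\delta$ in coverage.
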